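\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\stb}{\textsc{Strong $T$-Backdoor}}

\begin{document}

\title{Simpler Proofs on Backdoors to Tractable Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A strong backdoor of a CSP instance is a set of variables all of whose assignments bring the constraint language into a fixed class $T$. Carbonnel, Cooper and Hebrard studied the detection of such sets when $T$ is composite, that is, a union of classes defined by polymorphisms. If $T$ is idempotent and tractable, and P $\neq$ NP, detection is NP-hard on binary instances, and W[2]-hard in the backdoor size $k$ on instances with one constraint. If $T$ is recognizable in polynomial time and has a finite Helly number, detection is FPT in $k$ plus the arity. We give simpler, self-contained proofs of these three statements. The largest change is in the W[2]-hardness proof, which now uses a single reduction, independent of $T$, with no case analysis and no polymorphisms. Assuming P $\neq$ NP, it applies to every tractable class that contains each relation with at most one tuple.
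\end{abstract}

\section{Introduction}

An instance of the constraint satisfaction problem (CSP) may become easy as soon as a few of its variables are fixed, whatever values they receive. Such variables form a \emph{strong backdoor}~\cite{wgs}. To exploit a backdoor one must first find it, and the cost of doing so depends on the class $T$ of languages that are regarded as easy.

The main result of Carbonnel, Cooper and Hebrard~\cite[Theorems 1--3]{cch} describes this cost for \emph{composite} classes, in terms of the backdoor size $k$ and the maximum arity $r$. It has three parts. We prove each of them at full strength and keep the original numbering.

\begin{itemize}
\item \emph{Parameter $r$.} If P $\neq$ NP and $T$ is composite, idempotent and tractable, detection is NP-hard on binary CSPs (Theorem~\ref{thm:r}). The original proof is already short. We only streamline it, by merging its two reductions into one.

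\item \emph{Parameter $k$.} Under the same assumptions, detection is W[2]-hard on CSPs with one constraint (Theorem~\ref{thm:k}). The original reduction makes a membership query to $T$ for each set of a \textsc{Hitting Set} instance, chooses between two gadgets accordingly, and analyses both through idempotent polymorphisms. We give a different construction, with one gadget, no queries and no algebra. It needs only that $T$ is tractable and contains each relation with at most one tuple.

\item \emph{Parameter $k+r$.} If $T$ is composite, recognizable in polynomial time and has a finite Helly number, detection is FPT (Theorem~\ref{thm:kr}). We keep the original branching rule. The separate verification algorithm on which it rests~\cite[Lemma 1]{cch} is replaced by one list of tests, read directly from the input.
\end{itemize}

The further results of~\cite{cch}, notably those on Boolean CSPs and on certain non-Helly classes, are not treated here.

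Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:hard} contains the two hardness proofs, Section~\ref{sec:helly} the algorithm, and Section~\ref{sec:related} the origins of the ideas we use.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Constraint satisfaction problems.} An instance $I=(X,D,C)$ has variables $X$, a finite nonempty domain $D\subseteq\mathbb N$ and constraints $C$. Each constraint consists of a scope of distinct variables and a relation over $D$, given as a list of tuples. We regard a tuple as an assignment of the scope. A \emph{language} is a set of finite relations, and CSP($\Gamma$) is the satisfiability problem for instances whose relations lie in $\Gamma$. A class $T$ of languages is \emph{tractable} if CSP($\Gamma$) is in P for all $\Gamma\in T$. It is \emph{recognizable in polynomial time} if membership of a finite language in $T$ can be decided in polynomial time. We say that $T$ contains a relation $R$ when $\{R\}\in T$.

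\medskip\noindent
\textbf{Composite classes.} An operation $f:\mathbb N^a\to\mathbb N$, with $a\geq1$, \emph{preserves} a relation $R$ if applying $f$ coordinatewise to any $a$ tuples of $R$ gives a tuple of $R$. It is \emph{idempotent} if $f(x,\ldots,x)=x$ for all $x$. The \emph{atomic} class $T_f$ consists of the languages that have $f$ as a \emph{polymorphism}, meaning that $f$ preserves each of their relations. An intersection of atomic classes is \emph{simple}, and a nonempty union of simple classes is \emph{composite}; both may be infinite. A composite class is \emph{idempotent} if it can be built in this way from idempotent operations. Two properties of a composite class $T$, also used in~\cite{cch}, are immediate from these definitions.
\begin{description}
\item[(P1)] $T$ contains the empty language, and is closed under taking sublanguages and under adding empty relations.
\item[(P2)] If $T$ is idempotent, it is closed under adding relations with at most one tuple.
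\end{description}

\begin{example}
\label{ex:classes}
The following idempotent classes appear only in remarks.

Let $\delta(x,y,z)$ be $y$ if $y=z$, and $x$ otherwise. This is a majority operation, so $T_\delta$ is tractable~\cite{jcg}. Since $\delta$ returns one of its arguments and commutes with injective maps, it preserves all unary relations and all graphs of partial injections.

Let $T_0$ be the intersection of all idempotent atomic classes. Its members are the languages whose relations have at most one tuple. Indeed, if two tuples of $R$ have entries $a\neq b$ in some coordinate, an idempotent operation can send $(a,b)$ to a value that does not occur in $R$.
\end{example}

\noindent
\textbf{Strong backdoors.} Let $B\subseteq X$ and $\tau:B\to D$. The \emph{residual relation} of a constraint under $\tau$ is obtained by keeping the tuples that agree with $\tau$ and then deleting the coordinates in $B$. These relations form the \emph{residual language}. The set $B$ is a (strong) \emph{backdoor} to $T$ if the residual language is in $T$ for every $\tau:B\to D$. For a fixed class $T$ we study the following problem.

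\medskip\noindent
\stb: decide, for an instance $I$ and an integer $k$, whether some set of at most $k$ variables of $I$ is a backdoor to $T$.

\medskip\noindent
\textbf{Parameterized complexity.} A problem with parameter $p$ is \emph{fixed-parameter tractable} (FPT) if inputs of size $n$ can be decided in time $g(p)\,n^{O(1)}$ for a computable function $g$. In \textsc{Hitting Set} we are given nonempty subsets $S_1,\ldots,S_s$ of a finite set $U$ and an integer $k$, and ask for a set of at most $k$ elements that meets every $S_i$. This problem is W[2]-complete for the parameter $k$~\cite{df}, so a polynomial-time reduction from it that leaves $k$ unchanged proves W[2]-hardness.

\section{General Hardness}
\label{sec:hard}

As in~\cite{cch}, the hardness results assume P $\neq$ NP, so that a tractable class contains no language whose CSP is NP-hard. We use the NP-completeness of three standard problems~\cite{gj}: \textsc{Vertex Cover}; 3-colourability, which is the CSP of the disequality relation on $\{0,1,2\}$; and positive 1-in-3-SAT, which is the CSP of
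\[
E=\{(1,0,0),\,(0,1,0),\,(0,0,1)\}.
\]

\subsection{Hardness for bounded arity}

\begin{theorem}
\label{thm:r}
Assume P $\neq$ NP, and let $T$ be an idempotent composite tractable class. Then \stb\ is NP-hard on binary CSPs.
\end{theorem}

\begin{proof}
Let $D=\{0,1,2\}$, and let $\Lambda$ be a largest language in $T$ that consists of unary relations on $D$. Let $\Gamma$ be the set of all binary relations on $D$ that leave a relation of $\Lambda$ whenever either variable is assigned a value of $D$.

We claim that $\Gamma\notin T$. By (P2), $\Lambda$ contains the empty relation and the singletons, so $\Gamma$ contains $\{(a,a)\mid a\in A\}$ for every $A\subseteq D$. An operation that preserves this relation preserves $A$. Hence, if $\Gamma$ were in $T$, so would be the language of all subsets of $D$. That language would then be $\Lambda$, and $\Gamma$ would contain the disequality relation, contrary to tractability.

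Given a graph, take its vertices as variables with domain $D$, and impose every relation of the fixed finite language $\Gamma$ on every edge. If $B$ misses an edge, each residual language includes $\Gamma$, and is outside $T$ by (P1). If $B$ meets every edge, each residual relation lies in $\Lambda$ or has arity zero, so the residual language is in $T$ by (P1) and (P2). The backdoors are therefore exactly the vertex covers.\qed
\end{proof}

\begin{remark}
This reduction depends on $T$ through $\Lambda$. Some dependence is necessary: unless P $=$ NP, no polynomial-time many-one reduction from \textsc{Vertex Cover} to binary instances is correct for both $T_0$ and $T_\delta$. To see this, let $(I,k)$ be the output of such a reduction, and let $F$ be the set of variables $x$ for which some constraint has two tuples that differ only at $x$. Every backdoor to $T_0$ includes $F$. Moreover, $F$ is a backdoor to $T_\delta$, because a binary constraint whose scope avoids $F$ is the graph of a partial injection. So the input is a yes-instance exactly when $|F|\leq k$, which can be checked in polynomial time.
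\end{remark}

\subsection{Hardness for the backdoor size}

With unbounded arity, one reduction serves all classes. We build a table in which a hitting set tells all the rows apart, while any set of columns smaller than the smallest hitting set leaves a copy of $E$ intact. The first outcome is in $T$ and the second is not, so we never need to know what else $T$ contains.

\begin{theorem}
\label{thm:k}
Assume P $\neq$ NP, and let $T$ be a tractable class that contains each relation with at most one tuple. Then \stb\ is W[2]-hard for the parameter $k$, even on CSPs with one constraint. In particular, by (P1) and (P2), this holds for every idempotent composite tractable class.
\end{theorem}

\begin{proof}
Let $S_1,\ldots,S_s\subseteq U$ and $k$ be an instance of \textsc{Hitting Set}. For each $i$, take a triple $Y_i$ of new variables. Form a table with columns $X=U\cup Y_1\cup\cdots\cup Y_s$ and rows $1,\ldots,3s$, and call the rows $3i-2,\,3i-1,\,3i$ \emph{block $i$}. The entries are as follows (see Figure~\ref{fig:table}).
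\begin{itemize}
\item If row $j$ is in block $i$, it has the value $j$ on $S_i$ and the value $0$ on $U\setminus S_i$.
\item On $Y_i$, the rows of block $i$ are the three tuples of $E$, and every other row is $(1,0,0)$.
\end{itemize}
The instance has domain $\{0,\ldots,3s\}$ and this table as its only constraint. It is built in polynomial time, and $k$ is unchanged.

Let $H\subseteq U$ be a hitting set. Each row $j$ has the value $j$ in some column of $H$, and no other row has that value there. An assignment of $H$ thus leaves at most one tuple, so $H$ is a backdoor.

Conversely, let $B$ be a backdoor, and suppose that it misses $S_i\cup Y_i$. The three rows of block $i$ coincide outside $S_i\cup Y_i$, so some assignment of $B$ keeps all three. Every row of the table restricts to a tuple of $E$ on $Y_i$. Hence the residual relation $R$ of this assignment has projection exactly $E$ on $Y_i$. Now CSP($\{E\}$) reduces to CSP($\{R\}$): replace each constraint by an $R$-constraint with the same three variables in the positions $Y_i$ and fresh variables elsewhere. Since $\{R\}\in T$, this contradicts tractability.

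So $B$ meets every $S_i\cup Y_i$. Replacing, for all $i$, each variable of $B\cap Y_i$ by an element of $S_i$ gives a hitting set of size at most $|B|$.\qed
\end{proof}

\begin{figure}[t]
\[
\begin{array}{c|cccc|ccc|ccc}
\text{row} & u_1&u_2&u_3&u_4 & \multicolumn{3}{c|}{Y_1} & \multicolumn{3}{c}{Y_2}\\ \hline
1 & 1&1&0&0 & 1&0&0 & 1&0&0\\
2 & 2&2&0&0 & 0&1&0 & 1&0&0\\
3 & 3&3&0&0 & 0&0&1 & 1&0&0\\ \hline
4 & 0&4&4&4 & 1&0&0 & 1&0&0\\
5 & 0&5&5&5 & 1&0&0 & 0&1&0\\
6 & 0&6&6&6 & 1&0&0 & 0&0&1
\end{array}
\]
\caption{The table for $S_1=\{u_1,u_2\}$ and $S_2=\{u_2,u_3,u_4\}$. Any value of $u_2$ leaves at most one row. Setting $u_1=0$ leaves the relation $E$ on $Y_2$.}
\label{fig:table}
\end{figure}

\begin{remark}
The reduction of~\cite{cch} chooses its $i$th gadget by asking whether $T$ contains $N_i=\{(2i,2i+1),(2i+1,2i)\}$. This is harmless when $T$ is recognizable in polynomial time, but the theorem makes no such assumption, and the question can be undecidable. Let $A\subseteq\mathbb N$ be undecidable. Put $g(x,y)=\max(x,y)$ if $\{x,y\}=\{2i,2i+1\}$ for some $i\notin A$, and $g(x,y)=x$ otherwise. Then $T_\delta\cap T_g$ is idempotent, composite and tractable, and it contains $N_i$ exactly when $i\in A$. The proof above covers such classes too.
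\end{remark}

\section{Combined parameters: Helly classes}
\label{sec:helly}

For an integer $h\geq1$, a composite class $T$ is \emph{$h$-Helly} if every language outside $T$ has a sublanguage of at most $h$ relations that is also outside $T$. It has a \emph{finite Helly number} if it is $h$-Helly for some $h$.

The domain size is not a parameter, so an FPT algorithm cannot try all the assignments of a candidate backdoor. However, an assignment that leaves a relation nonempty agrees with one of its tuples. It will therefore be enough to try the assignments spelled out by $h$ tuples of the input.

\begin{theorem}
\label{thm:kr}
Let $T$ be a fixed composite class that is $h$-Helly and recognizable in polynomial time. On instances $I$ of arity at most $r$, where $r\geq1$, \stb\ can be solved in time $(hr)^k\,|I|^{O(1)}$, with an exponent that depends only on $T$ and $h$. In particular, it is FPT for the parameter $k+r$.
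\end{theorem}

\begin{proof}
A \emph{test} is a sequence $w=((c_1,t_1),\ldots,(c_h,t_h))$, repetitions allowed, in which $c_i$ is a constraint and $t_i$ is one of its tuples. Let $V_w$ be the union of the scopes of the $c_i$, so that $|V_w|\leq hr$. Let $\sigma_w$ give each variable of $V_w$ its value in the first $t_i$ that assigns it. A set $B$ \emph{passes} $w$ if the restriction of $\sigma_w$ to $B\cap V_w$ turns $c_1,\ldots,c_h$ into a language in $T$. There are at most $|I|^h$ tests, each takes polynomial time, and the outcome of $w$ depends only on $B\cap V_w$.

A backdoor passes every test, by (P1). Conversely, suppose that the residual language of some $\tau:B\to D$ is outside $T$. Then at most $h$ of its relations already form a language outside $T$. By (P1) we may discard the empty ones, and at least one remains. Let $c_1,\ldots,c_h$ be constraints that produce the remaining relations, repeated if necessary, and choose in each $c_i$ a tuple $t_i$ that agrees with $\tau$. For the resulting test $w$, the assignment $\sigma_w$ agrees with $\tau$ on $B\cap V_w$, so $B$ fails $w$. Thus the backdoors are exactly the sets that pass every test.

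Start with $B=\emptyset$. If $B$ passes every test, accept. Otherwise, if $|B|<k$, choose a failed test $w$ and recurse on $B\cup\{x\}$ for each $x\in V_w\setminus B$. Reject if no call accepts.

An accepted set is a backdoor of size at most $k$. If $B^*$ is such a backdoor and $B\subseteq B^*$ fails $w$, then $B^*\cap V_w\neq B\cap V_w$. Hence $|B|<k$ and some recursive call stays inside $B^*$, so the algorithm eventually accepts. There are at most $(k+1)(hr)^k$ calls, and we may assume $k\leq|X|$.\qed
\end{proof}

\begin{example}
A union of $h$ simple classes is $h$-Helly~\cite[Corollary 1]{cch}. Indeed, a language outside the union has, for each of the $h$ classes, a relation that some operation defining that class fails to preserve. These at most $h$ relations form a language outside the union. Theorem~\ref{thm:kr} therefore applies to every finite union of simple classes that is recognizable in polynomial time.
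\end{example}

\section{Related work}
\label{sec:related}

The three theorems are due to Carbonnel, Cooper and Hebrard~\cite{cch}, apart from the weaker hypothesis in Theorem~\ref{thm:k}. Several ingredients are theirs as well: the diagonal and disequality relations in Theorem~\ref{thm:r}, the use of $E$ and of one block of rows per set in Theorem~\ref{thm:k}, and the branching on $h$ scopes in Theorem~\ref{thm:kr}.

The table in which row $i$ has the value $i$ on $S_i$ and $0$ elsewhere is known from the problem of finding few columns that distinguish all the rows of a table. Bl\"asius, Friedrich and Schirneck~\cite[Lemma 6]{bfs} use it to prove that problem W[2]-hard, a result obtained independently by Froese et al.~\cite[Theorem 10]{fbns}. Our addition is to triple the rows and attach the columns $Y_i$. In~\cite{cch} the relation $E$ is placed on the columns of $S_i$ themselves. Assigning one of them may then leave two tuples, and the status of that relation in $T$ is what causes the case analysis. Giving $E$ its own columns removes this intermediate outcome.

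The parameterized study of backdoor detection began with Nishimura, Ragde and Szeider~\cite{nrs}. For classes defined by polymorphisms, Gaspers et al.~\cite{gmosz} give an FPT algorithm with the domain size as a further parameter, together with hardness results when the domain size or the arity is dropped. See~\cite{gos} for a survey. We know of no earlier simplification of the three proofs in~\cite{cch}.

\section{Conclusion}

Assuming P $\neq$ NP, the W[2]-hardness of backdoor detection requires no algebra: one table proves it for every tractable class that contains each relation with at most one tuple. On binary instances the reduction has to depend on the class, and for idempotent composite tractable classes one extremal choice suffices. For composite classes that are recognizable in polynomial time and have a finite Helly number, being a backdoor amounts to passing polynomially many local tests, and the FPT algorithm branches on a failed one.

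\end{document}
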